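# Finite-state adaptive control of discounted Markov decision processes with unbounded rewards and one stabilizing policy

Claude

*Autonomous unpublished manuscript*

We study adaptive policies for discounted Markov decision processes with denumerable state space, compact action sets and unbounded rewards. At stage $n$ the controller may depart from a fixed stationary policy $d$ only on a finite set $F_n$. We assume that the parameter set is σ-compact, that the rewards are determined by the transition law on reachable states, and that $d$ reaches a finite set with finite expected time and loss. The model and this return cost must be continuous state by state. We prove that an asymptotically discount optimal adaptive policy exists for every sequence $F_n\uparrow S$ if and only if a controller who knows the parameter can keep the accumulated loss and the return cost sublinear. For σ-compact parameter sets, this replaces the uniform tail hypothesis in a theorem of Cavazos-Cadena by an exact condition and dispenses with its consistent estimator. Other policies may be unstable, and the optimally controlled process may be transient.

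## 1. Introduction and summary

Cavazos-Cadena [2] constructed a finite-state adaptive policy that is asymptotically optimal for discounted models with unbounded rewards. His hypotheses force every policy to be stable. Here we determine what is possible when only one policy is known to be stable.

The state space $S$ is denumerable, the action sets $A(x)$ are compact metric spaces, and $0<\beta<1$. The transition probabilities $p(x,y,a,\theta)$ and the rewards $r(x,a,\theta)$ depend on an unknown point $\theta$ of a metric space $\Theta$. The controller observes the states $X_n$ and the actions $A_n$. Policies may be randomized and history dependent. We write

$$v(D,\theta)(x):=\sum_{n\ge0}\beta^nE_x^{D,\theta}r(X_n,A_n,\theta),\qquad v^*(\theta)(x):=\sup_Dv(D,\theta)(x).$$

A stationary policy $d$ is fixed throughout.

DEFINITION 1.1. (i) A policy $D$ is **asymptotically discount optimal in the sense of Schäl** (ADOS) for $\theta$ if, for every $x$,

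$$E_x^{D,\theta}v^*(\theta)(X_N)-\sum_{n\ge N}\beta^{n-N}E_x^{D,\theta}r(X_n,A_n,\theta)\to0\quad\text{as }N\to\infty .$$

(ii) A **truncation sequence** is an increasing sequence $\{F_n\}$ of finite sets with union $S$. A policy is **truncated** along it if $A_n=d(X_n)$ whenever $X_n\notin F_n$.

The policy of [2] is based on truncated non-stationary value iteration (TNVI), and it is truncated in this sense. By [2, Theorem 4.4] it is ADOS for all $\theta$, whichever truncation sequence is used. The hypotheses of that theorem imply the following, for a certain function $W\ge1$. (For (H3), see Lemma 4.2 and (4.6) there.)

**(H1)** Some sequence of estimators is strongly consistent under every parameter, policy and initial state.

**(H2)** $p$ and $r$ are continuous in $(a,\theta)$.

**(H3)** On each bounded $B\subset\Theta$, the function $\mathscr R_\theta$ in (2.1) below is at most a constant times $W$. For each $x$, the series $\sum_yp(x,y,a,\theta)W(y)$ converges uniformly on $A(x)\times B$.

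**(H4)** For each $\theta$, $\ \sup_{x,a}\sum_{y\notin F_n}p(x,y,a,\theta)W(y)\to0$.

Under (H4), one transition from any state, with any action, lands in a fixed finite set with probability close to one. This excludes even a queue with unlimited waiting room and at most one departure per stage. We therefore consider the following problem.

**(P)** For which models is there, for every truncation sequence, a truncated policy that is ADOS for all $\theta$?

Theorem 4.1 solves (P) under two assumptions. The first requires a σ-compact $\Theta$, state-by-state continuity, and a finite, continuous cost $V_\theta(x)$ of reaching a finite set under $d$. The second requires parameters with the same transitions on the reachable states to have the same rewards there. The answer is a necessary and sufficient condition, which holds in particular if $E\,V_\theta(X_n)$ is finite and $o(n)$ under some optimal policy.

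For σ-compact $\Theta$, the models of [2] are a special case (Corollary 4.1). Corollary 4.2 treats a nonparametric class with finite action sets, bounded jumps and power costs, where a drift inequality is imposed on $d$ alone. Examples 4.1 and 4.2 show that the TNVI policy can fail under our assumptions and that σ-compactness cannot be omitted.

The optimality criterion is due to Schäl [12], and finite state spaces were treated by Hernández-Lerma and Marcus [8]. Gordienko and Minjárez-Sosa [7] allow Borel spaces and unbounded costs, but they observe the disturbances and impose a drift inequality on all actions. For bounded rewards, recurrence is unnecessary if the family of models is countable [3], [10]. The same holds at a fixed accuracy if the family is compact in a metric that is uniform over histories [9]. Our compactness is only state by state.

Among works on systems that can be destabilized, the closest is that of Liu, Xie and Modiano [11]. They use a known stabilizing policy outside a finite set to approach the optimal average cost of a queueing network, under further stability hypotheses. Adler and Subramanian [1] bound the Bayesian average-cost regret when the optimal policy of each model stabilizes all the models. Shah, Xie and Xu [13] obtain stability from a simulator when the optimal policy has a Lyapunov function. We know of no earlier necessary and sufficient condition for (P).

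Two of our tools are standard: forced experiments, as in Fox and Rolph [6], and finite families of nearly optimal controls, as in Duncan, Pasik-Duncan and Stettner [4]. They give a small average loss over long blocks. To obtain convergence at every stage, we launch the blocks at random so that a cycle has infinite mean length but finite mean loss.

## 2. Preliminaries

Let $R_\theta(x):=\sup_a|r(x,a,\theta)|$ and $H_\theta u(x):=\sup_a\sum_yp(x,y,a,\theta)u(y)$. As in [2], we always suppose that

$$\mathscr R_\theta(x):=\sum_{n\ge0}\beta^nH_\theta^nR_\theta(x)<\infty .\tag{2.1}$$

DEFINITION 2.1. The **loss** of action $a$ at state $x$ is

$$\ell(x,a,\theta):=v^*(\theta)(x)-r(x,a,\theta)-\beta\sum_yp(x,y,a,\theta)v^*(\theta)(y).$$

We put $\ell_n:=\ell(X_n,A_n,\theta)$, and we omit $\theta$ when it is fixed.

The next facts are contained in [2, Lemma 2.1, Theorem 2.1, (4.14) and Lemmas 4.4–4.5], where $\ell$ is written $-\varphi$.

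THEOREM 2.1. (i) *The value iterates started at $0$ are bounded in absolute value by $\mathscr R_\theta$. The $n$-th iterate differs from $v^*(\theta)$ by at most $\sum_{k\ge n}\beta^kH^k_\theta R_\theta$.*

(ii) *$0\le\ell(x,a,\theta)\le2\mathscr R_\theta(x)$ and $\inf_a\ell(x,a,\theta)=0$.*

(iii) *$v^*(\theta)(x)-v(D,\theta)(x)=\sum_n\beta^nE_x^{D,\theta}\ell_n$.*

(iv) *$D$ is ADOS for $\theta$ if and only if $E_x^{D,\theta}\ell_n\to0$ for every $x$.*

ASSUMPTION 2.1. There are non-empty compact sets $\Theta_1\subset\Theta_2\subset\cdots$ with union $\Theta$, and finite sets of states $C_1\subset C_2\subset\cdots$, with the following property. Let $\tau_m:=\min\{n\ge0:X_n\in C_m\}$ and

$$V_m(x,\theta):=\sum_{n\ge0}E_x^{d,\theta}[1+\ell_n;\ \tau_m>n],\qquad M_m(x,a,\theta):=\sum_yp(x,y,a,\theta)V_m(y,\theta).\tag{2.2}$$

For all $m,x,y$, the functions $p(x,y,\cdot,\cdot)$, $\ell(x,\cdot,\cdot)$ and $M_m(x,\cdot,\cdot)$ are finite and continuous on $A(x)\times\Theta_m$.

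Lemma 4.1 gives a way to check this assumption. Note that $V_m=0$ on $C_m$, while $V_m(x)=1+\ell(x,d(x))+M_m(x,d(x))$ off $C_m$. Thus $V_m(x,\cdot)$ is finite and continuous on $\Theta_m$. Put

$$\kappa_j:=\max\{V_m(y,\theta):m\le j,\ y\in C_j,\ \theta\in\Theta_m\}.$$

The strong Markov property at $\tau_j$ gives

$$V_j(x,\theta)\le V_m(x,\theta)\le V_j(x,\theta)+\kappa_j\qquad(m\le j,\ \theta\in\Theta_m).\tag{2.3}$$

We write $V_\theta:=V_m(\cdot,\theta)$ for the least $m$ with $\theta\in\Theta_m$.

Let $S(x,\theta)$ be the set of states reachable from $x$ under some choice of actions, including $x$ itself. Write $\theta\sim_x\theta'$ if $p(z,\cdot,a,\theta)=p(z,\cdot,a,\theta')$ for all $z\in S(x,\theta)$ and $a\in A(z)$.

ASSUMPTION 2.2. If $\theta\sim_x\theta'$, then $r(z,a,\theta)=r(z,a,\theta')$ for all $z\in S(x,\theta)$ and $a\in A(z)$.

REMARK 2.1. Under (H1), $\theta\sim_x\theta'$ forces $\theta=\theta'$, so (H1) implies Assumption 2.2. The assumption also holds whenever $r$ is known, or is the mean of a known function of $(X_n,A_n,X_{n+1})$. Some such requirement is needed: consider one state and two actions whose rewards are interchanged by the parameter.

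DEFINITION 2.2. The **slow escape condition** holds if, for each $\theta$ and $x$, there is a policy $D$ such that $E_x^{D,\theta}V_\theta(X_n)<\infty$ for all $n$ and

$$\liminf_{n\to\infty}\frac1nE_x^{D,\theta}\Big[\sum_{i<n}\ell_i+V_\theta(X_n)\Big]=0.\tag{2.4}$$

The policy may depend on $\theta$ and $x$, and it need not be truncated.

For an optimal $D$, the sum in (2.4) vanishes by Theorem 2.1(iii). In general we evaluate the expectation by means of

$$g_m(x,a,\theta):=\ell(x,a,\theta)+M_m(x,a,\theta)-V_m(x,\theta).$$

This function is continuous on $A(x)\times\Theta_m$ and nonnegative for $x\in C_m$. Moreover,

$$g_m(x,d(x),\theta)=-1\qquad(x\notin C_m).\tag{2.5}$$

The next two lemmas use only Assumption 2.1.

LEMMA 2.1. *Let $\theta\in\Theta_m$, let $D$ use $d$ outside a finite set, and let $T$ be a bounded stopping time. Then*

$$E_x^{D,\theta}\Big[\sum_{i<T}\ell_i+V_m(X_T)\Big]=V_m(x)+E_x^{D,\theta}\sum_{i<T}g_m(X_i,A_i)<\infty .$$

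Proof. By (2.5) and compactness of the action sets, $g_m$ is bounded on the pairs that $D$ can use. Given the past and $A_i$, the conditional mean of $\ell_i+V_m(X_{i+1})$ is $V_m(X_i)+g_m(X_i,A_i)$. By induction, all these variables are integrable. Multiply by the indicator of $\{T>i\}$, take expectations and sum over $i$. ■

LEMMA 2.2. *For each $\theta$ and $x$ there is a truncation sequence such that, for every policy $D$ truncated along it, $E_x^{D,\theta}V_\theta(X_n)$ is finite and $o(n)$.*

Proof. Let $V_\theta=V_m$. For the process that starts at $z$, uses $a$ first and follows $d$ afterwards, put

$$h_i(z,a):=E[V_m(X_i);\ X_1,\dots,X_i\notin C_m],\qquad i\ge1 .$$

This is the part of the finite expected cost $M_m(z,a)$ incurred from stage $i$ on, so $h_i(z,a)\downarrow0$. Also, $M_m(z,a)-h_i(z,a)=\sum_yp(z,y,a)u_i(y)$ for some $u_i\ge0$, and this sum is lower semicontinuous in $a$. Hence $h_i(z,\cdot)$ is upper semicontinuous, and Dini's theorem gives $\sup_ah_i(z,a)\to0$.

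Choose finite sets $G_k\uparrow S$ containing $C_m\cup\{x\}$. Suppose that $D$ uses $d$ outside $G_k$ before stage $n$. Decomposing $\{X_n\notin G_k\}$ according to the last visit to $G_k$, we get

$$E_x^{D,\theta}V_m(X_n)\le\max_{G_k}V_m+\sum_{i=1}^n\max_{z\in G_k}\sup_ah_i(z,a)\le c_k+\frac nk ,$$

where $c_k$ does not depend on $n$ or $D$. Take $k(n)\uparrow\infty$ so slowly that $c_{k(n)}=o(n)$, and set $F_n:=G_{k(n)}$. ■

## 3. The random block scheme

In this section Assumptions 2.1 and 2.2 and the slow escape condition are in force, and a truncation sequence $\{F_n\}$ is fixed.

DEFINITION 3.1. A **plan** is a finite sequence $\pi=(f_0,\dots,f_{n-1})$ of stationary policies, each differing from $d$ at finitely many states. Its length is $|\pi|:=n\ge1$, and it uses $f_i$ at its $i$-th step. For $\theta\in\Theta_m$ put

$$J_m(\pi,x,\theta):=E_x^{\pi,\theta}\Big[\sum_{i<n}\ell_i+V_m(X_n,\theta)\Big].$$

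LEMMA 3.1. (i) *$J_m(\pi,x,\cdot)$ is finite and continuous on $\Theta_m$.*

(ii) *For all $\theta\in\Theta_m$, $x\in S$ and $\varepsilon>0$, some plan satisfies $J_m(\pi,x,\theta)<\varepsilon|\pi|$.*

Proof. (i) Each probability $P_x^{\pi,\theta}(X_i=y)$ is a sum of nonnegative continuous functions of $\theta$, so it is lower semicontinuous. These probabilities add up to one over $y$, so each is continuous. By (2.5), $g_m(y,f_i(y),\theta)=-1$ for $y$ outside a finite set. The assertion now follows from Lemma 2.1.

(ii) Take $D$ as in Definition 2.2. Since $V_m\le V_\theta$, there is $n$ with

$$J:=E_x^{D,\theta}\Big[\sum_{i<n}\ell_i+V_m(X_n)\Big]<\varepsilon n .$$

For a finite set $G$, let $D'$ follow $D$ until the state first leaves $G$, and follow $d$ from then on. Put $b:=\max_{z\in C_m}g_m(z,d(z))$. Lemma 2.1, applied from the exit time, shows that the corresponding expectation for $D'$ is at most

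$$J+\sum_{i<n}E_x^{D,\theta}[V_m(X_i)+bn;\ X_i\notin G].$$

The $V_m(X_i)$ are integrable, so this is less than $\varepsilon n$ when $G$ is large.

By Lemma 2.1, minimizing this expectation over the policies that use $d$ outside $G$ is an $n$-stage problem with the bounded cost $g_m$. Backward induction gives deterministic Markov policies arbitrarily close to its infimum, and these are plans. ■

The controller must find such a plan without knowing $\theta$.

LEMMA 3.2. *Fix $m$, $y\in S$ and $\varepsilon>0$, and call $\pi$ good for $\theta$ if $J_m(\pi,y,\theta)<\varepsilon|\pi|$. There is a finite set $\Pi$ of plans with the following property. For each $\delta>0$ there are plans $e_1,\dots,e_N$, called experiments, and a rule selecting $\hat\pi\in\Pi$ from independent runs of these experiments started at $y$, such that*

$$P^\theta(\hat\pi\text{ is good for }\theta)\ge1-\delta\qquad\text{for all }\theta\in\Theta_m .$$

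Proof. The sets $U_\pi:=\{\theta\in\Theta_m:\pi\text{ is good for }\theta\}$ form a relatively open cover of $\Theta_m$, by Lemma 3.1. Choose a finite set $\Pi$ and compact sets $K_\pi\subset U_\pi$, $\pi\in\Pi$, that cover $\Theta_m$. Consider the compact set

$$\Gamma:=\bigcup_{\pi\in\Pi}K_\pi\times(\Theta_m\setminus U_\pi).$$

If $\theta\sim_y\theta'$, Assumption 2.2 shows that the two models coincide on $S(y,\theta)$, a set which the process cannot leave. Then $v^*$, $\ell$ and $V_m$ coincide there, and $J_m(\pi,y,\theta)=J_m(\pi,y,\theta')$ for every plan. Hence $\Gamma$ contains no such pair.

Let $(\theta,\theta')\in\Gamma$. Take a shortest path of positive $\theta$-probability from $y$ to a state at which some transition probability differs between the two models, and append that transition. The resulting path has different probabilities under $\theta$ and $\theta'$, and some plan prescribes its actions.

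Path probabilities are continuous on $\Theta_m$. By compactness of $\Gamma$, there are finitely many of them, $\psi_1,\dots,\psi_k$, and a number $\eta>0$ such that

$$\max_i|\psi_i(\theta)-\psi_i(\theta')|>2\eta\qquad\text{for all }(\theta,\theta')\in\Gamma .$$

Repeat each of the corresponding plans so often that, with probability at least $1-\delta$, all $k$ observed path frequencies are within $\eta$ of their means. By Chebyshev's inequality the number of repetitions can be chosen independently of $\theta$.

Select $t\in\Theta_m$ for which every $\psi_i(t)$ is within $\eta$ of the observed frequency, and then $\hat\pi\in\Pi$ with $t\in K_{\hat\pi}$. If there is no such $t$, select any member of $\Pi$. When the frequencies are accurate, $t$ exists and $(t,\theta)\notin\Gamma$. Therefore $\theta\in U_{\hat\pi}$. ■

LEMMA 3.3. *For every $m$ there are an integer $T_m\ge2^m$, a deterministic policy $B_m$ and a bounded stopping time $T_m'\ge T_m$, none depending on $\theta$, such that:*

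(i) *$B_m$ is truncated along $\{F_n\}$ and uses $d$ outside a finite set;*

(ii) *for all $y\in C_m$ and $\theta\in\Theta_m$,*

$$E_y^{B_m,\theta}\Big[\sum_{i<T_m'}\ell_i+V_m(X_{T_m'})\Big]+\kappa_m\le2^{-m}T_m .\tag{3.1}$$

Proof. Let $\varepsilon:=2^{-m-2}$. For each $y\in C_m$ take the set $\Pi_y$ given by Lemma 3.2. Let $b\ge1$ bound $J_m(\pi,y,\theta)$ over $y\in C_m$, $\pi\in\Pi_y$ and $\theta\in\Theta_m$. Then take the experiments and selection rules for $\delta:=\varepsilon/(b|C_m|)$.

Only finitely many plans are involved. Let $L$ bound their lengths, and choose $t$ such that all of them agree with $d$ outside $F_t$. The policy $B_m$ follows $d$ for $t$ stages. After that it proceeds by **moves**, according to the current state:

- outside $C_m$, it takes one step of $d$;
- at $y\in C_m$, it runs the next unused experiment for $y$, if there is one;
- at $y\in C_m$ with no experiment left, it runs the selected plan $\hat\pi_y$.

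Property (i) is clear. For $T>t$, let $T'$ be the first time, not less than $T$, at which a move ends. Then $T\le T'\le T+L$.

By Lemma 2.1, we must estimate the expected sum of $g_m$ before $T'$. Given the past at the start of a move, the mean of this sum over the move is $-1$ for a step outside $C_m$. It is $J_m(\pi,y,\theta)$ for a plan $\pi$ started at $y\in C_m$.

The first $t$ stages and the experiments therefore contribute at most a constant $c$, independent of $T$ and of $\theta\in\Theta_m$. A run of $\hat\pi_y$ contributes at most $\varepsilon|\hat\pi_y|$ if that plan is good, and at most $b|\hat\pi_y|$ otherwise.

By the Markov property, the outcomes of the experiments at $y$ may be drawn independently in advance and disclosed when the experiments are run. So the probability that $\hat\pi_y$ is ever selected and is not good is at most $\delta$. The required expectation is thus at most

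$$c+(\varepsilon+b|C_m|\delta)(T+L)=c+2^{-m-1}(T+L).$$

Taking $T=T_m$ large enough gives (3.1). ■

We call $B_m$, run until $T_m'$, **block $m$**.

DEFINITION 3.2. (The random block policy $\hat D$.) The controller is **free** at time $0$ and whenever no block is in progress. When free at state $x$, it makes one of the following mutually exclusive choices:

- for each $j$ with $x\in C_j$, it launches block $j$ with probability $1/(2T_j)$;
- with the remaining probability, it takes one step of $d$.

A block counts time from its own launch and uses no earlier observations.

REMARK 3.1. The launch probabilities add up to at most $1/2$. Stage $i$ of a block occurs at a time $n\ge i$, and $F_i\subset F_n$, so $\hat D$ is truncated along $\{F_n\}$. Given the observed history, the conditional law of the controller's internal state does not involve $\theta$, because the transition probabilities cancel in Bayes' formula. Thus $\hat D$ is a randomized policy in the usual sense.

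THEOREM 3.1. *Under Assumptions 2.1 and 2.2 and the slow escape condition, $\hat D$ is ADOS for every $\theta\in\Theta$.*

Proof. Fix $m$ and $\theta\in\Theta_m$. Expectations refer to $\hat D$ and $\theta$. Let $\sigma\ge1$ be the first time after $0$ at which the controller is free, and put

$$Q(x):=E_x\Big[\sum_{i<\sigma}\ell_i+V_m(X_\sigma)\Big].$$

By (2.3) and (3.1), a block $j\ge m$ contributes at most $2^{-j}T_j/(2T_j)=2^{-j-1}$ to $Q(x)$. The blocks $j<m$ and the step of $d$ make finite contributions, by Lemma 2.1. Hence $Q$ is finite.

If $x\notin C_m$, only blocks $j>m$ can be launched. The step of $d$ contributes at most $V_m(x)-1$, by (2.5). Therefore

$$Q(x)\le V_m(x)-\tfrac12\qquad(x\notin C_m).\tag{3.2}$$

Consider the accumulated loss plus $V_m$ of the current state, observed at free times and stopped at the first free time in $C_m$. By (3.2) this is a nonnegative supermartingale. So the expected loss before that time, starting free at $z$, is at most $V_m(z)$.

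Let $\rho$ be the first time $n\ge1$ at which the controller is free and $X_n\in C_m$. Put $u_x(n):=E_x[\ell_n;\ \rho>n]$. Applying the preceding bound at time $\sigma$ gives

$$\sum_{n\ge0}u_x(n)\le Q(x)<\infty\qquad(x\in S).\tag{3.3}$$

Let $\Xi_n$ equal $X_n$ when the controller is free. Otherwise let it consist of the index of the running block and the path since its launch. Then $\{\Xi_n\}$ is a time-homogeneous Markov chain on a countable set. For $y\in C_m$, its mean return time to $y$ is at least

$$E_y\sigma\ge\sum_{j\ge m}\frac{T_j}{2T_j}=\infty .$$

Thus $y$ is transient or null recurrent. The $n$-step transition probabilities into such a state tend to zero [5, Chapter XV], that is,

$$P_x(\Xi_n=y)\to0\qquad(x\in S,\ y\in C_m).\tag{3.4}$$

Finally, decompose according to the last free time in $C_m$:

$$E_x\ell_n=u_x(n)+\sum_{y\in C_m}\sum_{k=0}^{n-1}P_x(\Xi_{n-k}=y)\,u_y(k).$$

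Since $C_m$ is finite, (3.3), (3.4) and dominated convergence give $E_x\ell_n\to0$. Theorem 2.1(iv) completes the proof. ■

## 4. Solution to problem (P)

THEOREM 4.1. *Under Assumptions 2.1 and 2.2, the following are equivalent.*

(a) *For every truncation sequence, some truncated policy is ADOS for all $\theta\in\Theta$.*

(b) *For every truncation sequence and every $\theta$, some truncated policy, which may depend on $\theta$, is ADOS for $\theta$.*

(c) *The slow escape condition holds.*

*In particular, (a) holds if, for each $\theta$ and $x$, the sequence $E_x^{D,\theta}V_\theta(X_n)$ is finite and $o(n)$ for some $\theta$-optimal policy $D$.*

Proof. Clearly (a) implies (b). Theorem 3.1 and Remark 3.1 show that (c) implies (a).

Suppose (b), and fix $\theta$ and $x$. Take the truncation sequence of Lemma 2.2, and a policy $D$ truncated along it that is ADOS for $\theta$. Then $E_x^{D,\theta}V_\theta(X_n)$ is finite and $o(n)$. The numbers $E_x^{D,\theta}\ell_n$ are finite and tend to zero, so (2.4) holds.

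The last assertion follows from Theorem 2.1(iii). ■

For applications we need a way to verify Assumption 2.1.

LEMMA 4.1. *Let $\Theta_m$ be compact, let $C_m$ be finite, and let $p$ and $r$ be continuous in $(a,\theta)$. Suppose that there are $W\ge1$ and $c<\infty$ such that:*

(i) *$\mathscr R_\theta\le cW$ and $V_m(\cdot,\theta)\le cW$ for all $\theta\in\Theta_m$;*

(ii) *for each $x$, the series $\sum_yp(x,y,a,\theta)W(y)$ and the series defining $\mathscr R_\theta(x)$ and $V_m(x,\theta)$ converge uniformly on $A(x)\times\Theta_m$.*

*Then $\ell(x,\cdot,\cdot)$ and $M_m(x,\cdot,\cdot)$ are finite and continuous on $A(x)\times\Theta_m$.*

Proof. Let $\mathscr U$ be the class of functions $u(x,\theta)$ that are continuous in $\theta\in\Theta_m$ and satisfy $|u|\le cW$. By (ii), $\sum_yp(x,y,a,\theta)u(y,\theta)$ is continuous in $(a,\theta)$ for $u\in\mathscr U$.

Maximization over a compact set preserves continuity. So, by induction, the value iterates belong to $\mathscr U$. By Theorem 2.1(i) they converge uniformly in $\theta$. Hence $v^*\in\mathscr U$, and $\ell$ is continuous.

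A second induction shows that the partial sums of the series for $V_m$ belong to $\mathscr U$. Hence $V_m\in\mathscr U$, and $M_m$ is continuous. ■

COROLLARY 4.1. *If $\Theta$ is σ-compact and (H1)–(H4) hold, then Assumptions 2.1 and 2.2 and the slow escape condition hold for every choice of $d$.*

Proof. Assumption 2.2 follows from Remark 2.1. Write $\Theta$ as an increasing union of compact sets $\Theta_m'$. Put $C_m:=F_m$ and

$$\Theta_m:=\Big\{\theta\in\Theta'_m:\ \sup_{x,a}\sum_{y\notin F_m}p(x,y,a,\theta)W(y)\le\tfrac12\Big\},$$

discarding any empty sets. These sets increase, are compact by Fatou's lemma, and cover $\Theta$ by (H4).

For $\theta\in\Theta_m$ and $n\ge1$ we have $E_x^{d,\theta}[W(X_n);\tau_m>n]\le2^{-n}$. Also, $1+\ell$ is at most a constant times $W$, by (H3) and Theorem 2.1(ii). So Lemma 4.1 applies.

Since $\ell(x,\cdot,\theta)$ attains its infimum $0$, an optimal stationary policy exists. Under it, as under any policy, $E\,W(X_n)\le\max_{F_m}W+\frac12$ for $n\ge1$. Hence $E\,V_\theta(X_n)$ is bounded. ■

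In the next result the transition law is unknown at every state, with no relation assumed between different states. Nothing is assumed about the optimal policy.

COROLLARY 4.2. *Let the action sets be finite, let $w:S\to[1,\infty)$ have finite sublevel sets, and let $s>1$. Suppose that $r$ is known and that $r(x,a)+w(x)^s$ is bounded. Let $\Theta$ be the set of all transition laws $p$ for which there is an integer $m\ge1$ such that*

$$|w(y)-w(x)|\le m\quad\text{whenever }p(x,y,a)>0,\tag{4.1}$$

$$\sum_yp(x,y,d(x))w(y)\le w(x)-1/m\quad\text{whenever }w(x)>m.\tag{4.2}$$

*Then, for every truncation sequence, a single truncated policy is ADOS for all $p\in\Theta$.*

Proof. Give $\Theta$ the metrizable topology of pointwise convergence. Let $\Theta_m$ consist of the laws satisfying (4.1) and (4.2) for the given $m$, and discard any empty sets. By (4.1), each row of such a law is supported on a fixed finite set, so $\Theta_m$ is compact. Assumption 2.2 holds because $r$ is known.

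Below, $P_f$ is the transition operator of a stationary policy $f$. Constants are uniform over $S$ and $\Theta_m$.

Taylor's formula, (4.1) and (4.2) provide finite sets $C_m$, which we take increasing, such that

$$P_dw^t\le w^t-w^{t-1}/m\quad\text{off }C_m,\qquad t=s,\ s+1.\tag{4.3}$$

By (4.1), $|w(X_n)^s-w(X_0)^s|\le cn^sw(X_0)^{s-1}$ under every policy. Therefore the series (2.1) converges uniformly, $\mathscr R_\theta=O(w^s)$, and

$$u:=-v^*=\frac{w^s}{1-\beta}+O(w^{s-1}),\qquad \ell=O(w^{s-1}).\tag{4.4}$$

Summing (4.3) until $\tau_m$ gives $E_x^d\sum_{n<\tau_m}w(X_n)^{t-1}\le m\,w(x)^t$. With $t=s$, this yields $V_m=O(w^s)$. With $t=s+1$, it then yields

$$\sum_{n\ge0}E_x^d[V_m(X_n);\ \tau_m>n]\le c\,w(x)^{s+1}.$$

The $n$-th term here is the $n$-th remainder of the series for $V_m(x)$. The remainders decrease, so the $n$-th is at most $c\,w(x)^{s+1}/(n+1)$. Lemma 4.1, with $W=w^s$, now gives Assumption 2.1.

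It remains to verify slow escape. By (4.1) and (4.3), $P_dw^s\le w^s-w^{s-1}/m+c$ on all of $S$. Hence

$$E_x^dw(X_n)^s\le w(x)^s-w(x)^{s-1}/m+cn\qquad(n\ge1).$$

Since $u\le-v(d,\theta)$, it follows that $(1-\beta)u\le w^s-\beta w^{s-1}/m+O(1)$. For an optimal stationary policy $f$, the optimality equation gives

$$\beta(P_fu-u)=(1-\beta)u+r(\cdot,f(\cdot))\le-\beta w^{s-1}/m+O(1).$$

By (4.1) and (4.4), one transition changes $u$ by $O(w^{s-1})$. Consequently

$$P_f(u^2)-u^2=2u\,(P_fu-u)+O(w^{2s-2}).$$

Because $s>1$, the first term on the right is at most $-c'w^{2s-1}$ for large $w$, with $c'>0$. So the left side is bounded above on $S$, and $E_x^fu(X_n)^2=O(n)$ for each $x$. As $V_m=O(1+|u|)$, we get $E_x^fV_m(X_n)=O(\sqrt n)$. Apply Theorem 4.1. ■

REMARK 4.1. Let finitely many queues, with bounded arrival batches, share a server that completes at most one job per stage. Let $d$ serve a longest queue, and suppose that its service probability exceeds the total mean arrival rate by a positive margin. Corollary 4.2 then applies to quadratic holding costs, with $w(x)=(1+\sum_ix_i^2)^{1/2}$ and $s=2$. The rates may be unknown functions of the state, the margin may be unknown, and other actions may overload the system.

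The following example shows both sides of the criterion.

EXAMPLE 4.1. Let $\Theta=\{0,1\}^{\mathbf N}$, and let $S$ be the set of finite binary words. The action of $d$ earns $0$ and deletes the last letter, if there is one. The other actions are guesses $a\in\{0,1\}$.

At a word of length $k$, a guess earns $1$ if $a=\theta_{k+1}$ and $0$ otherwise. The state then becomes $(\theta_1,\dots,\theta_{k+1})$ with a known probability $\eta_k>0$, and is otherwise unchanged.

Here $v^*\equiv1/(1-\beta)$ and $\ell=1-r$. Both assumptions hold with $\Theta_m=\Theta$ and with $C_m$ consisting of the empty word. We have $V_\theta(x)=2|x|$, where $|x|$ is the length of $x$.

(i) *Sublinear escape.* Let $\eta_k=1$ for odd $k$ and $\eta_k=1/(k+1)$ for even $k$. Under the optimal policy $|X_n|\to\infty$. In $n$ stages, the mean number of advances from even lengths $k\ge K$ is at most $n/K$. Hence $E|X_n|=o(n)$, and Theorem 4.1(a) holds although the optimal process is transient.

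The TNVI policy can fail here even when it is given the true $\theta$. Let $\beta<1/2$. Its value iterates lie in $[0,1/(1-\beta)]$, so it always guesses inside $F_n$. Let $F_n$ consist of the words of length at most $k_n$, with $k_n$ odd. Once the length reaches $k_n$, it alternates between $k_n$ and $k_n+1$ until $k_n$ changes, and $d$ is used at every second stage. If $k_n\uparrow\infty$ slowly enough, then $\limsup_nE\ell_n\ge1/2$.

(ii) *Linear escape.* Let $\eta_k\equiv\eta>0$. Then no policy, truncated or not, is ADOS for all $\theta$.

To see this, start at the empty word and draw $\theta$ uniformly. Let $N$ be the mean number of uses of $d$ before stage $n$. Then $E|X_n|\ge\eta(n-N)-N$. At least $|X_n|$ guesses concern a digit not yet displayed, and each such guess is wrong with conditional probability $1/2$. Therefore

$$E\sum_{i<n}\ell_i\ge N+\tfrac12\big(\eta(n-N)-N\big)\ge\eta n/2 .$$

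Since $\ell\le1$, bounded convergence rules out $E^\theta\ell_n\to0$ for all $\theta$.

EXAMPLE 4.2. Compactness of the sets $\Theta_m$ cannot be omitted. Let $\Theta=\{0,1,2,\dots\}^{\mathbf N}$ with the product topology. The states are $s_1,s_2,\dots$ and $c_0,c_1,\dots$, and the actions are $d$ and $e$. Fix $K>1/(\beta(1-\beta))$.

- At $c_0$ the reward is $0$, and the next state is $s_j$ with probability $2^{-j}$.
- At $s_j$, action $d$ earns $-1$ and leads to $c_0$. Action $e$ earns $0$ and leads to $c_{\theta_j}$.
- At $c_k$ with $k\ge1$, both actions lead to $c_{k-1}$. Action $e$ earns $-K$ and $d$ earns $-K-1$.

At $s_j$, action $e$ is optimal exactly when $\theta_j=0$, and in that case $d$ has loss $1$. The loss of $d$ is also $1$ at every $c_k$ with $k\ge1$. With $\Theta_m=\Theta$ and $C_m=\{c_0\}$, all our assumptions except compactness hold. Slow escape holds as well, because $V_\theta$ stays bounded along optimal paths from any given state.

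Suppose that a truncated policy is ADOS for all $\theta$, and start at $c_0$. Let $\theta$ have finitely many nonzero coordinates, with $\theta_j=0$. The state $s_j$ is almost surely visited with positive lower frequency. By Fatou's lemma, the policy must almost surely use $e$ there at some time.

Choose a large $n$ such that this happens before stage $n$ with probability greater than $3/4$. This probability does not depend on $\theta_j$. Now raise $\theta_j$ above $n$, and so far that $c_{\theta_j-i}\notin F_n$ for $0\le i\le n$. Then $P(\ell_n=1)>3/4$.

Altering coordinates beyond an index $j'$ changes this probability by at most $n2^{-j'}$. Repeat the construction with rapidly increasing $j$ and $n$. The limiting $\theta$ has $E\ell_n\ge1/2$ for infinitely many $n$, a contradiction.

## 5. Concluding remarks

Under Assumptions 2.1 and 2.2, problem (P) has the same answer whether or not the parameter is known. What matters is how fast good control carries the state away, measured by the cost of returning under $d$. Hypothesis (H4) keeps the mean of that cost bounded under every policy. It is enough for it to be sublinear under one policy whose average loss vanishes.

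Theorem 4.1 is an existence theorem. Its policy is randomized and differs from the TNVI policy, which Example 4.1(i) shows to be inadequate here. Each block is specified by finite tables, but we obtain them by compactness and claim no rate of convergence or bound on computing cost. We do not treat the estimation of $v^*(\theta)$, which is the other problem studied in [2].

Finally, Theorem 4.4 of [2] also covers parameter sets that are not σ-compact, and Corollary 4.1 does not recover that case. By Example 4.2, the equivalence in Theorem 4.1 is false in that generality.
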